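# Short proofs for the polytope of the multiple Steiner TSP with cyclic order on terminals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mahjoub, Taktak and Uchoa (2025) determined the dimension of the polytope of the Multiple Steiner TSP with Order Constraints and studied its facets. We give short, self-contained proofs of their dimension formula and of their facet theorems for the trivial and disjunction inequalities. We assume that the graph is complete and that each salesman has at least three terminals and three Steiner nodes. The proofs use a reduction to one salesman and one triangular family of solutions. The remaining theorem of that paper on the basic inequalities is false as stated: we show that a section cut inequality never defines a facet. We also correct its results on the Steiner cut and non-consecutive terminals inequalities. For the $F$-partition inequalities, we reprove its necessary conditions and give a counterexample to its sufficient conditions.

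**Keywords** Steiner TSP · Order constraints · Polytope · Dimension · Facet

**Mathematics Subject Classification** 90C10 · 90C57 · 52B05

## 1 Introduction and related works

In the Multiple Steiner TSP with Order Constraints (MSTSPOC), a set $K$ of salesmen shares an edge-weighted graph $G=(V,E)$. Salesman $k$ has a cyclically ordered set $T_k$ of *terminals*. The other nodes form his set $S_k$ of *Steiner nodes*. A *tour* for him is an elementary cycle that meets all his terminals in their order. For instance, with terminals $1,2,3,4$, the cycle $(1,5,2,3,4)$ is a tour and $(1,3,2,4)$ is not. One seeks a cheapest edge set in which every salesman has a tour.

### 1.1 Previous works and our contributions

The problem comes from multilayer network design (Borne et al. 2011). Its cut formulation is due to Borne et al. (2013) and was strengthened by Taktak and Uchoa (2020). Mahjoub, Taktak and Uchoa (2025), cited below as MTU, give a detailed study of the associated polytope.

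We take the main result of MTU to be their Theorems 1–5, which give the dimension and the facial status of the basic inequalities. Four of these five statements are true, and we prove them in full. Theorem 4 is false, and we replace it by the correct classification. We also treat their Theorems 6–9.

Like MTU, we work in a complete graph. We require three Steiner nodes per salesman, where they require four. We also require three terminals per salesman, which is implicit in their count of the equations. Our Theorems 1–8 carry the numbers of their counterparts.

| Theorem of MTU | Subject | Outcome here |
|---|---|---|
| 1 | dimension | proved |
| 2, 3 | trivial inequalities | proved |
| 4 | section cuts | false: never facets |
| 5 | disjunction inequalities | proved |
| 6 | Steiner cuts | proved, except when one side is a single terminal, where it fails |
| 7 | non-consecutive terminals | false: never facets |
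| 8 | $F$-partitions, necessity | proved |
| 9 | $F$-partitions, sufficiency | counterexample |

For the dimension, and again for most of the facets, MTU compute the coefficients of an unknown equation on all the variables of the model. Here the design variables and the other salesmen are removed once (Lemma 1). A triangular affine basis (Lemma 2) then gives Theorems 1, 2, 3 and 5 with no coefficient computation. This includes the cases of Theorems 2 and 3 that MTU leave to the reader. One short computation (Proposition 1) serves for all the cut inequalities.

Several ingredients come from MTU: switching a single design variable, comparing the terminal cycle with its short detours, and promoting a Steiner node to a terminal. The necessity arguments in Proposition 1 and Theorem 8 also follow their ideas.

### 1.2 Other related works

Using the degree equations to set chosen coefficients to zero is a standard device for the TSP polytope; see Grötschel and Padberg (1979). Without order constraints, the Steiner traveling salesman polytope was described for series-parallel graphs by Baïou and Mahjoub (2002). The $F$-partition inequalities go back to Mahjoub (1994), and Steiner versions are studied by Mahjoub and Pesneau (2008). No result of these papers, or of MTU, is assumed below.

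### 1.3 Notations

We identify an edge set with its incidence vector and write $x(D)=\sum_{e\in D}x_e$. The dimension of a set of vectors is that of its affine hull. For disjoint node sets $A$ and $B$, the set of edges between them is $[A,B]$. We put $\delta(W)=[W,V\setminus W]$ and $\delta_{G-R}(W)=[W,V\setminus(W\cup R)]$. The *sides* of $\delta(W)$ are $W$ and $V\setminus W$.

When a salesman is fixed, we drop the index $k$ and write $T=\{t_1,\dots,t_n\}$ in cyclic order, with indices modulo $n$. The *terminal cycle* is
$$C=\{t_it_{i+1}: i=1,\dots,n\}.$$
Any other edge between two terminals is a *chord*. For $tt'\in C$ and distinct Steiner nodes $s_1,\dots,s_h$, we denote by $C[t,s_1,\dots,s_h,t']$ the tour obtained from $C$ by replacing $tt'$ with the indicated path. The *sections* of a tour are the $n$ paths into which the terminals divide it.

### 1.4 Paper organization

Section 2 contains the formulation and the reduction to one salesman. Section 3 treats the dimension and the basic inequalities. Section 4 treats the three further families, and Section 5 concludes.

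## 2 Integer linear programming formulation

### 2.1 ILP formulation

The variable $x^k_e$ indicates that salesman $k$ uses edge $e$. The variable $y_e$ indicates that $e$ is installed, at cost $c_e$. In (2), $t$ and $t'$ range over the pairs of consecutive terminals of $k$, and $R=T_k\setminus\{t,t'\}$.

$$\min \sum_{e\in E}c_ey_e \tag{1}$$

$$x^k(\delta_{G-R}(W))\ge 1 \qquad k\in K,\ W\subseteq V\setminus R,\ t\in W,\ t'\notin W, \tag{2}$$

$$x^k(\delta(w))\le 2\qquad k\in K,\ w\in V, \tag{3}$$

$$x^k_e\le y_e\qquad k\in K,\ e\in E, \tag{4}$$

$$x^k_e\ge 0\qquad k\in K,\ e\in E, \tag{5}$$

$$y_e\le 1\qquad e\in E, \tag{6}$$

$$x,\ y \text{ integral.} \tag{7}$$

Constraints (2) are the *section cut* inequalities, (3) the *disjunction* inequalities, and (5) and (6) the *trivial* inequalities. MTU state no facet theorem for (4), and we do not study its faces.

### 2.2 Associated polytope

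Let $P$ be the convex hull of the solutions of (2)–(7). **Throughout, $G$ is complete, $|T_k|\ge3$ and $|S_k|\ge3$ for every $k$.** Lemmas 1 and 2 and Theorems 1 and 3 need only $|S_k|\ge1$ in place of the last condition.

A *route* of salesman $k$ is an edge set satisfying his constraints (2) and (3). Let $\mathcal R_k$ be the set of his routes. Any choice of one route per salesman gives a solution with $y=\mathbf 1$. A route is *tight* for an inequality if it satisfies it with equality.

**Remark 1** A route has maximum degree two, and it joins any two consecutive terminals by a path containing no other terminal. So the terminals lie in one component, which is a path or a cycle. It is not a path, since the first terminal of that path would be joined in this way to only one other terminal. Hence it is a tour.

The routes are therefore exactly the tours, together with any node-disjoint paths and cycles on the unvisited Steiner nodes. In particular, every route satisfies
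$$x(\delta(t))=2\quad(t\in T),\qquad x_e=0\quad(e\text{ a chord}). \tag{8}$$

The following lemma separates the salesmen.

**Lemma 1** *For each $k$, let $\emptyset\ne X_k\subseteq\mathcal R_k$. Let $Z\subseteq E$ contain every edge that is common to all the routes of some $X_k$. Then the solutions with $x^k\in X_k$ for all $k$ and $y_e=1$ for all $e\in Z$ form a set of dimension*
$$\sum_{k\in K}\dim X_k+|E|-|Z|.$$

*Proof* The set contains $\prod_kX_k\times\{\mathbf 1\}$. For $e\notin Z$, choose in each $X_k$ a route avoiding $e$. These routes give a solution with $y=\mathbf 1$, and another in which $y_e$ alone is changed to $0$. Hence the affine hull is $\prod_k\operatorname{aff}X_k\times\{y\in\mathbb R^E: y_e=1\text{ for }e\in Z\}$. □

## 3 Dimension and facial investigation

### 3.1 Dimension

Fix a salesman and a Steiner node $r$. Call an edge *free* if it is neither a chord nor one of the edges $t_ir$. The number of free edges is
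$$d=|E|-\frac{n(n-3)}2-n=|E|-\binom n2 .$$
With each free edge $f$ we associate a route $U_f$.

| Type | Free edge $f$ | Route $U_f$ | Free edges on which $U_f$ and $C$ differ |
|---|---|---|---|
| 1 | $ss'$, with $s,s'\in S$ | $C\cup\{f\}$ | $f$ |
| 2 | $t_it_{i+1}$ | $C[t_i,r,t_{i+1}]$ | $f$ |
| 3 | $t_is$, with $s\in S\setminus\{r\}$ | $C[t_i,s,r,t_{i+1}]$ | $f,\ sr,\ t_it_{i+1}$ |

**Lemma 2** *The route $C$ and the routes $U_f$ form an affine basis of $\mathcal R$, so $\dim\mathcal R=d$. No edge is common to $C$ and all the routes of type 2.*

*Proof* By (8), the free coordinates of a route determine the others affinely, so $\dim\mathcal R\le d$. On the free coordinates, ordered by type, the $d$ vectors $U_f-C$ form a triangular matrix with diagonal entries $\pm1$. They are therefore independent. Finally, each $f\in C$ is avoided by $U_f$. □

**Theorem 1**
$$\dim P=(|K|+1)|E|-\sum_{k\in K}\frac{|T_k|(|T_k|-1)}2 .$$

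*Proof* Apply Lemma 1 with $X_k=\mathcal R_k$ and $Z=\emptyset$, using Lemma 2. □

**Corollary 1** *Consider a valid inequality in the variables of one salesman, and let $X$ be its set of tight routes. It defines a facet of $P$ if and only if $\dim X=d-1$ and the routes of $X$ have no common edge.*

*Proof* Both statements fail if $X=\emptyset$ or $X=\mathcal R$. Otherwise, let $Z$ be the set of common edges. By Lemma 1 the face has codimension $(d-\dim X)+|Z|$, and the first term is at least one. □

### 3.2 Facial investigation

Two of the faces are conveniently handled together.

**Lemma 3** *Let $w\in S$. Let $X$ be the set of routes with $x_{t_1t_2}=0$, and $Y$ the set of routes with $x(\delta(w))=2$. Each of these sets has dimension $d-1$ and has no common edge.*

*Proof* Promote $w$ to a terminal between $t_1$ and $t_2$. The routes of this new instance belong to $X\cap Y$, and they avoid $wt_3,\dots,wt_n$, which are now chords. By Lemma 2 they have no common edge, and their dimension is $|E|-\binom{n+1}2=d-n$.

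Let $u$ and $v$ be two other Steiner nodes. For $j=3,\dots,n$, modify $C$ by replacing $t_1t_2$ with the path $t_1,u,t_2$ and $t_jt_{j+1}$ with the path $t_j,w,v,t_{j+1}$. This route lies in $X\cap Y$, and among $wt_3,\dots,wt_n$ it uses only $wt_j$. Hence
$$\dim(X\cap Y)\ge(d-n)+(n-2)=d-2.$$

Now $C[t_1,u,t_2]\in X$ violates the equation of $Y$, and $C[t_2,w,t_3]\in Y$ violates the equation of $X$. So both dimensions are at least $d-1$. They are less than $d$ because $C$ violates both equations. □

**Theorem 2** *The inequality $x^k_e\ge0$ defines a facet of $P$ if and only if $e$ is not a chord for salesman $k$.*

*Proof* For a chord, equality holds on all of $P$. For $e\in C$, apply Lemma 3 and Corollary 1. For any other edge, choose $r$ not incident with $e$. Then $U_e$ is the only member of the basis of Lemma 2 that uses $e$. The other $d$ members are tight and have no common edge, so Corollary 1 applies. □

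**Theorem 3** *For every $e\in E$, the inequality $y_e\le1$ defines a facet of $P$.*

*Proof* Apply Lemma 1 with $X_k=\mathcal R_k$ and $Z=\{e\}$. □

To classify the section cuts, we first consider cuts of the whole graph. Let $W\subseteq V$. Every section whose ends are separated by $\delta(W)$ must cross this cut. Hence
$$x(\delta(W))\ge|C\cap\delta(W)| \tag{9}$$
is valid. A route is tight exactly when each such section crosses once and no other edge of the route crosses. In particular, $C$ is tight. When $W$ separates the terminals, (9) is the two-class case, with no node deleted, of the generalized Steiner partition inequality of MTU (their Proposition 5).

**Proposition 1** *Inequality (9) defines a facet of $P$ if and only if*

*(a) each side of $\delta(W)$ contains a Steiner node, and*

*(b) every terminal is an end of an edge of $C\cap\delta(W)$.*

*Proof* *Necessity.* If (a) fails, we may assume $W\subseteq T$. Let $C_W$ be the set of edges of $C$ with both ends in $W$. By (8), $x(\delta(W))=2|W|-2x(C_W)$, so the tight routes are those containing $C_W$. Either every route is tight or the tight routes have a common edge. Corollary 1 excludes a facet in both cases.

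Suppose that (a) holds and (b) fails at a terminal $t$. Let $s$ be a Steiner node on the side opposite to $t$. No tight route uses $ts$. For $tt'\in C$ and a Steiner node $s'\neq s$, the route $C[t,s',s,t']$ avoids $ts$ and is not tight. So the face is strictly contained in the proper face $x_{ts}=0$.

*Sufficiency.* Choose one Steiner node on each side, and let $r(t)$ be the one on the side of the terminal $t$. Let $ax$ be a linear form that is constant on the tight routes. By subtracting multiples of the forms in (8), we may assume that $a$ vanishes on the edges $t\,r(t)$ and on the chords. Let $\rho$ be its coefficient on the edge joining the two chosen nodes.

We compare tight routes with $C$. If an edge $ss'$ between Steiner nodes does not cross, then $C\cup\{ss'\}$ gives $a_{ss'}=0$. If $tt'\in C$ does not cross, then $C[t,r(t),t']$ gives $a_{tt'}=0$.

Now let $tt'\in C$ cross, and put $r=r(t)$ and $r'=r(t')$. Let $s$ and $s'$ be any Steiner nodes on the sides of $t$ and $t'$, respectively. We obtain, in order:

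| Tight route | Consequence |
|---|---|
| $C[t,r,r',t']$ | $a_{tt'}=\rho$ |
| $C[t,s,r,r',t']$, if $s\ne r$ | $a_{ts}=0$, and symmetrically $a_{t's'}=0$ |
| $C[t,s',t']$ | $a_{ts'}=\rho$ |
| $C[t,s,s',t']$ | $a_{ss'}=\rho$ |

By (b), every terminal can play the role of $t$. So, apart from the chords, $a$ equals $\rho$ on $\delta(W)$ and $0$ elsewhere. The tight routes thus satisfy at most one independent equation beyond (8). Since $C\cup\{rr'\}$ is not tight, their dimension is $d-1$. They have no common edge, because $C$ is tight and each of its edges was replaced in some tight route above. Corollary 1 applies. □

Deleting terminals from a cut gives the average of two inequalities (9).

**Proposition 2** *Let $\emptyset\ne R\subsetneq T$, $W\subseteq V\setminus R$ and $D=\delta_{G-R}(W)$. Then*
$$x(D)\ge|C\cap D| \tag{10}$$
*is valid for $P$ and does not define a facet.*

*Proof* As $R\ne T$, the cycle $C$ induces a union of paths on $R$. So $R$ splits into two sets $R_1$ and $R_2$, one possibly empty, neither of which contains two consecutive terminals. Put $W_i=W\cup R_i$. The edges inside $R_i$ are chords, so by (8) every route satisfies
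$$x(\delta(W_1))+x(\delta(W_2))=2x(D)+\sum_{t\in R}x(\delta(t))=2x(D)+2|R|.$$
Subtract the same identity written for $C$. The result says that the slack of (10) is the average of the slacks of (9) for $W_1$ and $W_2$. Hence (10) is valid, and its face is the intersection of their faces $\Phi_1$ and $\Phi_2$.

Suppose this intersection is a facet. Then it equals one of the two faces, say $\Phi_1$, and $\Phi_1\subseteq\Phi_2$. Take $t\in R$. By Proposition 1 there is an edge $tt'\in C\cap\delta(W_1)$, and there are Steiner nodes $s$ and $s'$ on the sides of $t$ and $t'$, respectively. The route $C[t,s,s',t']$ is tight for $W_1$.

Passing from $W_1$ to $W_2$ moves $t$ to the other side and leaves $s$ and $s'$ in place. So both $ts$ and $ss'$ lie in $\delta(W_2)$, and the route is not tight for $W_2$. This is a contradiction. □

**Theorem 4** *No section cut inequality (2) defines a facet of $P$.*

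*Proof* Apply Proposition 2 with $R=T\setminus\{t,t'\}$. Here $C\cap D=\{tt'\}$. □

**Remark 2** Theorem 4 of MTU asserts that (2) defines a facet whenever both sides contain a Steiner node. A small case shows the failure directly. Let $n=3$, $S=\{u,u',v,v'\}$, $A=\{t_1,u,u'\}$ and $B=\{t_2,v,v'\}$. Every route satisfies
$$x(\delta(A))+x(\delta(B))=2x([A,B])+2,$$
and both terms on the left are at least $2$. So the face $x([A,B])=1$ lies in the face $x(\delta(B))=2$. The route $C[t_2,u,t_3]$ shows that the inclusion is strict, and $C[t_3,v,t_1]$ shows that the larger face is proper.

The published proof breaks down at its equation (54). That equation relies on detours that are not tight, such as $C[t_2,u,t_3]$ here.

**Theorem 5** *The inequality $x^k(\delta(w))\le2$ defines a facet of $P$ if and only if $w\in S_k$.*

*Proof* For a terminal, equality holds on all of $P$. For a Steiner node, apply Lemma 3 and Corollary 1. □

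## 4 Valid and facet-defining inequalities

We keep one salesman fixed. An *interval* is the node set of a subpath of $C$.

### 4.1 Steiner cut inequalities

If both sides of $\delta(W)$ contain a terminal, then (9) implies the *Steiner cut inequality*
$$x(\delta(W))\ge2. \tag{11}$$

**Theorem 6** *Inequality (11) defines a facet of $P$ if and only if each side contains a Steiner node and its terminals form an interval of size at most two.*

*Proof* If $W\cap T$ is not an interval, then $|C\cap\delta(W)|\ge4$ and no route is tight. Otherwise (11) coincides with (9), and condition (b) of Proposition 1 says that neither interval has more than two terminals. □

The conditions in Theorem 6 of MTU amount to the following: $W\cap T$ is an interval, a side with two terminals contains a Steiner node, and a side with three or more terminals contains all of $S$. Our conditions imply these.

Conversely, suppose these hold and neither side is a single terminal. Then both sides contain Steiner nodes, so neither has three terminals, and our conditions hold. If one side is a single terminal, the conditions of MTU hold, but (11) is one of the equations (8).

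**Remark 3** Suppose $n\ge5$, so that no inequality (11) defines a facet. The tight routes of a facet from Proposition 1 include $C$, and together they use every edge that is not a chord. This facet is therefore not defined by (3) or (5) either. So (9) is not always redundant with respect to (3), (5) and (11), contrary to Proposition 8 of MTU.

### 4.2 Steiner non-consecutive terminals inequalities

Let $n\ge4$, $t_j\in T$ and $A\subseteq S$. Put $N_0=(S\setminus A)\cup\{t_{j-1},t_{j+1}\}$, and let $N_0\subseteq N\subseteq V\setminus(A\cup\{t_j\})$. Every *Steiner non-consecutive terminals inequality* has the form
$$x([A,N])\ge x([A,\{t_j\}]). \tag{12}$$
In the notation of MTU, $A=V_0$ and $N=V_1\cup V_3$. Their Theorem 7 asserts that (12) defines a facet when $N=N_0$.

**Theorem 7** *Inequality (12) is valid for $P$ and never defines a facet.*

*Proof* If $A=\emptyset$, it reads $0\ge0$. Suppose $A\ne\emptyset$. Take $R=T\setminus\{t_{j-1},t_j,t_{j+1}\}$ and $W=A\cup\{t_j\}$ in Proposition 2. Then $|C\cap D|=2$, and by (8)
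$$x(D)=x([A,N_0])+2-x([A,\{t_j\}]).$$
So for $N=N_0$, inequality (12) is equivalent to (10), and its face is not a facet. This face is proper, because $C[t_{j+1},s,t_{j+2}]$ is not tight for $s\in A$. Enlarging $N$ adds nonnegative terms to the left-hand side, which can only shrink the face. □

### 4.3 $F$-partition inequalities

Let $V_0,\dots,V_p$, with $p\ge2$, be a partition of $V$ in which each of $V_1,\dots,V_p$ contains a terminal. Let $\Delta$ be the set of edges between different classes, and let $F\subseteq\delta(V_0)$ have odd size. The *Steiner $F$-partition inequality* is
$$x(\Delta\setminus F)\ge p-\lfloor|F|/2\rfloor. \tag{13}$$
Since $\sum_{i=0}^px(\delta(V_i))=2x(\Delta)$, it is equivalent to
$$\sum_{i=1}^p\bigl(x(\delta(V_i))-2\bigr)+\sum_{f\in F}(1-x_f)+x(\delta(V_0)\setminus F)\ge1. \tag{14}$$
On a route, every term on the left is nonnegative, and their sum $2x(\Delta\setminus F)-2p+|F|$ is odd. This proves validity.

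**Theorem 8** *If (13) defines a facet of $P$, then the following hold.*

1. *For each $i\ge1$, the set $V_i\cap T$ is an interval. If it has at least three terminals, then $S\subseteq V_i$. If it has exactly two, then $V_i\cap S\ne\emptyset$.*
2. *$F$ contains no chord.*
3. *If two distinct classes $V_i$ and $V_j$, with $i,j\ge1$, both contain Steiner nodes, then an edge of $C$ joins them.*

*Proof* Tight routes exist, and by (14) they satisfy $x(\delta(V_i))\le3$ for $i\ge1$. Two crossings are already forced by the sections with separated ends. Hence:

(∗) In a tight route, a section with both ends on the same side of $\delta(V_i)$, $i\geq 1$, does not cross this cut.

*Condition 1.* By (9), $|C\cap\delta(V_i)|\le3$, so $V_i\cap T$ is an interval. Suppose that it has an inner terminal $t$ and that some Steiner node $s$ lies outside $V_i$. By (∗), the tight routes avoid $ts$. For $tt'\in C$ and a Steiner node $s'\ne s$, the route $C[t,s',s,t']$ avoids $ts$ and is not tight. So the face is strictly contained in the proper face $x_{ts}=0$, which is impossible.

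If $V_i$ consists of just two terminals $t$ and $t'$, then by (∗) every tight route uses $tt'$. This contradicts Corollary 1.

*Condition 2.* Suppose $f\in F$ is a chord. Its term in (14) equals $1$, so every tight route meets $\delta(V_0)$ exactly in $F\setminus\{f\}$. This set is nonempty, since $\delta(V_0)$ separates the two terminals joined by $f$. The tight routes then have a common edge, contradicting Corollary 1.

*Condition 3.* Suppose that $s\in V_i$ and $s'\in V_j$ are Steiner nodes and that no edge of $C$ joins the two classes. We claim that no tight route joins $s$ to $s'$ by a path of Steiner nodes. Off the tour, such a path contributes at least $1$ to each of the terms for $i$ and $j$ in (14). On the tour, it lies in a section that visits both classes and has no end in one of them, contradicting (∗).

So the tight routes avoid $ss'$. For a third Steiner node $u$, the route $C\cup\{su,us'\}$ avoids $ss'$ and is not tight. The face is thus strictly contained in the proper face $x_{ss'}=0$, which is impossible. □

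**Remark 4** The conditions in Theorem 9 of MTU are not sufficient for a facet. Take $n=p=5$, $V_0=S=\{s_1,\dots,s_5\}$, $V_i=\{t_i\}$ for $i\geq 1$, and $F=\{t_is_i:i=1,\dots,5\}$. All their conditions hold:

- Each $V_i$ with $i\ge1$ has one terminal and meets one edge of $F$.
- The class $V_0$ has no terminal and at least $\lceil|F|/2\rceil$ Steiner nodes.
- The size $|F|=p$ is odd, and no Steiner node meets two edges of $F$.

A tight route using $t_1s_3$ would, by (14), use all of $F$. It would then contain the path $t_1,s_3,t_3$, which violates the order. The same argument excludes $t_1s_4$. So the face lies in $\{x_{t_1s_3}=x_{t_1s_4}=0\}$. The route $C[t_1,s_4,t_2]$ shows that it is strictly contained in the proper face $x_{t_1s_3}=0$. Hence it is not a facet.

## 5 Conclusion

On a complete graph with at least three terminals and three Steiner nodes per salesman, a product formula and a triangular basis give the dimension of the MSTSPOC polytope and its trivial and disjunction facets. The section cut and non-consecutive terminals inequalities are valid, but they define no facets. They are implied by (5), (8) and the cut inequalities (9), whose facets are characterized in Proposition 1. We have not determined exactly which $F$-partition inequalities define facets.

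## References

Baïou M, Mahjoub AR (2002) The Steiner traveling salesman polytope and related polyhedra. SIAM J Optim 13(2):498–507

Borne S, Gabrel V, Mahjoub AR, Taktak R (2011) Multilayer survivable optical network design. In: International Network Optimization Conference (INOC). Springer, pp 170–175

Borne S, Mahjoub AR, Taktak R (2013) A branch-and-cut algorithm for the multiple Steiner TSP with order constraints. Electron Notes Discrete Math 41:487–494

Grötschel M, Padberg MW (1979) On the symmetric travelling salesman problem II: lifting theorems and facets. Math Program 16:281–302

Mahjoub AR (1994) Two-edge connected spanning subgraphs and polyhedra. Math Program 64:199–208

Mahjoub AR, Pesneau P (2008) On the Steiner 2-edge connected subgraph polytope. RAIRO Oper Res 42(3):259–283

Mahjoub AR, Taktak R, Uchoa E (2025) The multiple Steiner TSP with cyclic order on terminals: valid inequalities and polyhedra. J Comb Optim 49:89

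Taktak R, Uchoa E (2020) On the multiple Steiner traveling salesman problem with order constraints. In: Combinatorial Optimization (ISCO 2020), Lecture Notes in Computer Science 12176. Springer, pp 66–77
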